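# The fastest possible rate for kernel estimators of highest density regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the kernel plug-in estimator of a highest density region in $\mathbb R^d$ can converge when we may choose the density, and the bandwidth matrix may depend on both the density and the data. We use the Gaussian kernel and symmetric difference loss. For $d\ge4$ the answer is $n^{-1/4}(\log n)^{(d-8)/8}$. This is an almost sure lower bound at each individual density, with no smoothness assumptions. It is attained when $d=4$, and up to an arbitrarily slowly diverging factor when $d\ge5$. For $d=3$ the best exponent is $1/3$. We also find the best exponent under a margin condition; above dimension four, a stronger margin condition forces a slower rate. The barrier comes from the way the level is estimated. With a known level or a sample quantile level, the rate $n^{-1/2}$ is possible in every dimension.

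## 1 Introduction

A highest density region (HDR) summarizes a distribution by the smallest set that holds a prescribed share of its probability. HDR's are used as credible regions, as acceptance regions in novelty detection, and in clustering. For a density $f_0$ on $\mathbb R^d$ and $\tau\in(0,1)$, let
$$
f_{\tau,0}:=\inf\Big\{y>0:\int f_0\mathbb 1_{\{f_0\ge y\}}\le1-\tau\Big\},\qquad \mathcal L_\tau:=\{f_0\ge f_{\tau,0}\}. \tag{1}
$$
Given i.i.d. observations $X_1,\dots,X_n$ from $f_0$, the kernel density estimator with bandwidth matrix $H$ is
$$
\hat f_{n,H}(x):=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x):=|H|^{-1/2}K(H^{-1/2}x).
$$
Substituting it for $f_0$ in (1) gives the plug-in level $\hat f_{\tau,n}$ and the plug-in region $\widehat{\mathcal L}_{\tau,H}$.

Earlier work on rates is mainly of two kinds. Polonik (1995), Tsybakov (1997) and Rigollet and Vert (2009) give rates for level sets over classes of densities satisfying a margin condition, and Ohn (2026) gives minimax rates for conditional HDR's. Minimax lower bounds concern the hardest density in a class. Other work describes the plug-in estimator at a fixed regular density. Cadre (2006) and Mason and Polonik (2009) prove limit theorems for its error. Samworth and Wand (2010) expand the HDR risk when $d=1$, Doss and Weng (2018) do so when $d\ge2$, and Qiao (2020) treats a known level. The HDR expansions assume two derivatives, a nonzero gradient on the boundary, and a nonrandom bandwidth in a restricted range. They lead to the rate $n^{-2/(d+4)}$.

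The HDR expansion of Doss and Weng (2018, Theorem 2.2) contains a term $V_2(H)$ that is absent when the level is known. It records the probability that smoothing carries out of $\mathcal L_\tau$. The other bias terms cancel for a spherically symmetric unimodal density, but by the divergence theorem $V_2(H)$ is always negative. This suggests a question: *is there a rate that the plug-in HDR cannot beat, at any density and with any bandwidth?*

The closest earlier result we know is that of Devroye and Penrod (1984). They show that the $L_1$ risk of a univariate density estimator with a nonnegative kernel is at least of order $n^{-2/5}$ at every density. We know of no such bound for HDR's. It cannot be deduced from bounds for densities, since a poor estimate of $f_0$ can have an excellent level set.

In this paper we answer the question for the Gaussian kernel, which is the kernel in the algorithm of Doss and Weng. For $d\ge3$ the fastest rate has exponent $1/\min(d,4)$, and for $d\ge4$ we also determine the exact power of $\log n$. Regular densities are therefore not the easiest ones. Below dimension four the best exponent is attained by a density that jumps at the boundary of the HDR. Above dimension four it requires a density that is extremely flat there.

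Section 2 gives the notation, assumptions and main theorems. Section 3 draws consequences for the selection of the bandwidth and the level, and Section 4 contains discussion. The lower bounds are proved in Appendix A, the upper bounds in Appendix B, and intermediate lemmas in Appendix C.

## 2 Asymptotic risk results

### 2.1 Notation

Let $\lambda$ be Lebesgue measure, $\mathcal H$ be $(d-1)$-dimensional Hausdorff measure, and $\mu_{f_0}(A):=\int_Af_0$. We write $B(x,r)$ for a closed ball and $\Delta$ for symmetric difference. The vector $Z$ is standard normal in $\mathbb R^d$, and $\phi_h$ is the $N(0,h^2)$ density on $\mathbb R$. We call a density *radial* if it is a strictly decreasing function of $\|x\|$.

For a bandwidth matrix $H$, let
$$
f_H:=K_H*f_0,\qquad h_H:=\lambda_{\max}(H)^{1/2},\qquad N_H:=n|H|^{1/2},\qquad \sigma_H:=N_H^{-1/2}.
$$
We drop the subscript from the last three when there is no ambiguity. Fix any $R<\infty$, and let $\mathcal S_R$ be the set of symmetric positive definite matrices with $h_H\le R$. The loss and the best achievable loss are
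$$
\mathrm{Err}_n(H):=\mu_{f_0}(\mathcal L_\tau\Delta\widehat{\mathcal L}_{\tau,H}),\qquad \mathrm{Err}_n^*:=\inf_{H\in\mathcal S_R}\mathrm{Err}_n(H).
$$
The infimum is taken after the sample is seen. There is no restriction on the small eigenvalues or on the condition number of $H$.

### 2.2 Assumptions

**Assumption K.** The kernel $K$ is the standard normal density on $\mathbb R^d$, $d\ge2$. This is in force throughout.

**Assumption D.**

1. The density $f_0$ is Borel and bounded, and $f_0(x)\to0$ as $\|x\|\to\infty$.
2. $\mu_{f_0}(\mathcal L_\tau)=1-\tau$.
3. The density $f_0$ is bounded away from zero on compact sets.

**Assumption M.** For a given $\gamma>0$, $\lambda(\{|f_0-f_{\tau,0}|\le u\})=O(u^\gamma)$ as $u\searrow0$.

Assumption D requires no continuity of $f_0$ and no regularity of the boundary of $\mathcal L_\tau$. Part 1 makes $\mathcal L_\tau$ bounded, and part 2 says that it has its nominal probability content. Part 3 is used only to compare $\mu_{f_0}$ with $\lambda$. If the loss is measured by $\lambda$, the theorems of this section hold without it, with the same proofs. Assumption M is the usual margin condition (Polonik, 1995), and it is imposed only where stated.

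### 2.3 The fastest rates

Let
$$
\rho_n:=n^{-1/4}(\log n)^{(d-8)/8}.
$$

**Theorem 2.1.**

(a) *Let Assumption D hold. With probability one,*
$$
\begin{aligned}
&\liminf_{n\to\infty}\,n^{1/3}(\log n)^{5/12}\,\mathrm{Err}_n^*>0&&\text{if }d=3,\\
&\liminf_{n\to\infty}\,\mathrm{Err}_n^*/\rho_n>0&&\text{if }d=4,\\
&\lim_{n\to\infty}\,\mathrm{Err}_n^*/\rho_n=\infty&&\text{if }d\ge5.
\end{aligned}
$$

(b) *Let $\omega_n\to\infty$ be arbitrary. There are a radial density satisfying Assumption D and nonrandom $h_n\to0$ such that*
$$
\mathbb E\,\mathrm{Err}_n(h_n^2I)=\begin{cases}O\{n^{-1/d}(\log n)^{2/d}\}&\text{if }d=2,3,\\ O(\rho_n)&\text{if }d=4,\\ O(\omega_n\rho_n)&\text{if }d\ge5.\end{cases}
$$

Thus for $d\ge4$ neither part can be improved.

To state the next two results we measure the probability lost by smoothing. Let
$$
\Lambda(z):=\mu_{f_0}(\mathcal L_\tau)-\mu_{f_0}(\mathcal L_\tau+z)=\int_{\mathcal L_\tau\Delta(\mathcal L_\tau+z)}|f_0-f_{\tau,0}|. \tag{2}
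$$
The second equality holds because the two sets have the same volume. Define
$$
\ell(H):=\mathbb E\,\Lambda(H^{1/2}Z)=1-\tau-\int_{\mathcal L_\tau}f_H,\qquad m(H):=\mathbb E\{\|Z\|^2\Lambda(H^{1/2}Z)\}.
$$
We call $\ell(H)$ the *leak*. In the setting of Doss and Weng it equals $-f_{\tau,0}V_2(H)+o\{\operatorname{tr}(H)\}$. Since $0\le\Lambda\le1$, splitting at $\|Z\|^2=4\log n$ gives
$$
m(H)\le4\ell(H)\log n+O(1/n). \tag{3}
$$

**Theorem 2.2.** *Let $d\ge4$, $\gamma>0$, and $\kappa:=(1+\gamma)/(4+d\gamma)$.*

(a) *Under Assumptions D and M, $\liminf_n(n\log^2n)^{\kappa}\,\mathrm{Err}_n^*>0$ almost surely. If also*
$$
\Lambda(z)=O(\|z\|^{1+1/\gamma}), \tag{4}
$$
*then $\liminf_nn^{\kappa}\,\mathrm{Err}_n^*>0$ almost surely.*

(b) *There is a radial density satisfying Assumptions D and M and (4) for which $\mathbb E\,\mathrm{Err}_n(h_n^2I)=O(n^{-\kappa})$, where $h_n=n^{-\gamma/(4+d\gamma)}$.*

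(c) *Let $1/\gamma$ be an odd integer, and let $L$ be the closure of any nonempty bounded open set with $C^\infty$ boundary. Then (b) also holds with a $C^\infty$ density having $\mathcal L_\tau=L$ in place of the radial one.*

The value $\gamma=1$ gives $\kappa=2/(d+4)$. For $d=4$ we have $\kappa=1/4$ for every $\gamma$. For $d\ge5$, $\kappa$ *decreases* from $1/4$ to $1/d$ as $\gamma$ increases. Worst-case rates move in the opposite direction (Rigollet and Vert, 2009).

The lower bounds all follow from the next theorem.

**Theorem 2.3.** *Let $d\ge3$ and let Assumption D hold. There are $\delta,C>0$, depending only on $f_0$, $\tau$ and $R$, with the following property. Let $\epsilon_n$ be nonrandom, with $n^{-1/2}\log n\le\epsilon_n\le n^{-1/(2d)}$ for large $n$. Almost surely, for all large $n$, every $H\in\mathcal S_R$ with $\mathrm{Err}_n(H)\le\epsilon_n$ satisfies*
$$
N_H\ge\delta\log n,\qquad \ell(H)\le C\epsilon_n,\qquad h_H^2\sigma_H\le C\epsilon_n\{\epsilon_n+m(H)\}. \tag{5}
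$$

For intuition, suppose that $|f_0-f_{\tau,0}|$ grows like the power $\alpha$ of the distance to the boundary, and take $H=h^2I$. The leak is of order $h^{\alpha+1}$. The smoothed density has slope of order $h^{\alpha-1}$ at the boundary, so noise displaces the boundary by about $\sigma h^{1-\alpha}$. The product of these two errors is $h^2\sigma=n^{-1/2}h^{2-d/2}$. It does not depend on $\alpha$, and when $d=4$ it does not depend on $h$ either.

The leak is a weighted version of the heat content that Ledoux (1994) uses to study isoperimetry. Playing the flux through a level set against the spacing of nearby level sets is a familiar device in symmetrization (Talenti, 1976). We use it along parallel lines and apply it to $\hat f_{n,H}$ itself, so that no regularity of $f_0$ is needed.

## 3 Bandwidth and level selection

By Fatou's lemma, the lower bounds above also hold for the risk $\mathbb E\,\mathrm{Err}_n(\widehat H_n)$ of every bandwidth selector $\widehat H_n\in\mathcal S_R$. In the regular case we obtain the following.

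**Corollary 3.1.** *Let $d\ge4$ and let Assumption D hold. Suppose that $f_0$ has bounded continuous second derivatives and that $\nabla f_0\ne0$ on $\{f_0=f_{\tau,0}\}$. Then $\liminf_nn^{2/(d+4)}\mathrm{Err}_n^*>0$ almost surely.*

Indeed, Assumption M holds with $\gamma=1$, and (4) holds because $\Lambda$ has bounded second derivatives and a minimum at zero. So the rate found by Doss and Weng cannot be improved by bandwidths that are random, badly conditioned, or do not tend to zero.

The choice of level matters more. Hyndman (1996) also proposed a sample quantile level: take $\tilde f_{\tau,n}$ to be the $\lceil n\tau\rceil$-th smallest of the values $\hat f_{n,H}(X_i)$. Doss and Weng call this Approach H1 and leave its comparison with $\hat f_{\tau,n}$ open. The barrier of Theorem 2.1 applies neither to it nor to a known level.

**Proposition 3.1.**

(a) *Let $f_0$ be bounded and radial. For every fixed $H=h^2I$,*
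$$\mu_{f_0}(\mathcal L_\tau\Delta\{\hat f_{n,H}\ge\tilde f_{\tau,n}\})=O_p(n^{-1/2}).$$

(b) *Let $f_0$ be standard normal, and let the ball $\mathcal L_\tau$ have radius greater than $\sqrt d$. For some fixed $H=h^2I$,*
$$\mu_{f_0}(\mathcal L_\tau\Delta\{\hat f_{n,H}\ge f_{\tau,0}\})=O_p(n^{-1/2}).$$

Part (b) uses a zero-bias bandwidth, an idea known from pointwise density estimation (Sain and Scott, 2002). By part (a) and Theorem 2.1, when $d\ge3$ the sample quantile level is polynomially better than the plug-in level at every bounded radial density, even if the plug-in region is tuned with knowledge of the truth.

## 4 Discussion

We have determined how fast the plug-in HDR estimator can converge at an individual density. A small leak and a steep estimated boundary cannot occur together, and this limits the rate. The densities in our upper bounds are specially constructed. We do not claim that a typical flat density is easy to estimate.

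Some questions remain open.

(A). (Low dimensions) For $d=3$ our bounds differ by a power of $\log n$. For $d=2$ we show that the rate $n^{-1/2}\log n$ is attained, but we prove no lower bound.

(B). (Other kernels) The proof compares the second derivatives of $K$ with $K$ itself. This comparison is weaker near the edge of a compact support, and we do not know the fastest rate for such kernels.

(C). (Other levels) It would be useful to know when the sample quantile level improves on the plug-in level at densities without symmetry.

## Appendix A. Proof of main results

We write $\mathcal L$ for $\mathcal L_\tau$ and $\widehat{\mathcal L}_H$ for $\widehat{\mathcal L}_{\tau,H}$. The positive constants $c,C$ may change from line to line and do not depend on $n$, $H$ or $(\epsilon_n)$. A statement holds *with high probability* (w.h.p.) if it holds on an event of probability $1-O(n^{-2})$. By the Borel–Cantelli lemma it then holds for all large $n$, almost surely.

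### A.1 Proof of Theorem 2.3

We first discretize the bandwidths. The set $\{H\in\mathcal S_R:\lambda_{\min}(H)\ge n^{-3}\}$ has a subset $\mathcal N_n$, of cardinality polynomial in $n$, such that each of its members $H$ has a *neighbor* $G\in\mathcal N_n$ with these properties:

- The functions $K_H-K_G$ and $K_{2H}-K_{2G}$, and their first two derivatives in every unit direction, are bounded by $1/n$.
- $|\ell(H)-\ell(G)|$ and $|m(H)-m(G)|$ are at most $1/n$.
- The ratios $h_H/h_G$ and $N_H/N_G$ lie in $[1/2,2]$.

Such a subset exists because all these quantities are Lipschitz in $H$ on this set, with constants polynomial in $n$. If $N_H$ exceeds a fixed positive constant, then $\lambda_{\min}(H)\ge n^{-3}$ for large $n$, so $H$ has a neighbor.

We need four lemmas, all under Assumption D. The first bounds the leak from below.

**Lemma A.1.** *We have $\sup\{h_H^2\log n:\ell(H)\le n^{-1/(3d)}\}\to0$. Under Assumption M, $\ell(H)\ge ch_H^{1+1/\gamma}$ on $\mathcal S_R$.*

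The next two control the size of the estimator and rule out severe undersmoothing.

**Lemma A.2.** *We always have $\lambda(\widehat{\mathcal L}_H)\le CN_H$. For each sufficiently small $t_0>0$, w.h.p. $\hat f_{\tau,n}\ge t_0$ for all $H\in\mathcal S_R$. For each such $t_0$ and each $\delta>0$ there are $M$ and $R_0$, with $\mathcal L\subset B(0,R_0)$, such that w.h.p., for all $H\in\mathcal S_R$ with $N_H\ge\delta\log n$,*
$$
\|\hat f_{n,H}\|_\infty+\|\hat f_{n,2H}\|_\infty\le M,\qquad \hat f_{n,H}<t_0\ \text{ outside }B(0,R_0).
$$

**Lemma A.3.** *There is $\delta>0$ such that w.h.p. $\lambda(\mathcal L\setminus\widehat{\mathcal L}_H)\ge cn^{-1/(4d)}$ for all $H\in\mathcal S_R$ with $N_H\le2\delta\log n$.*

The last says that the estimator cannot be nearly constant on a nonrandom graph.

**Lemma A.4.** *Given $t_0>0$, there are $\theta,c>0$ such that the following holds whenever $h_H$ is small enough and $N_H$ is large enough. Let $\xi$ be a unit eigenvector of $H$ with eigenvalue $h^2$. Let $Y\subset\xi^\perp$ be a bounded Borel set, let $\Gamma(y)=y+a(y)\xi$ for a nonrandom Borel function $a$, and let $t\ge t_0$. Then*
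$$
\mathcal H\{y\in Y:|\hat f_{n,H}(\Gamma(y))-t|>\theta\sigma\}\ge\mathcal H(Y)/4 \tag{6}
$$
*with probability at least $1-\exp\{-c\,\mathcal H(Y)h^{1-d}\}$.*

Fix $t_0$ as in Lemma A.2, then $\delta$ as in Lemma A.3, and then $M$ and $R_0$. Put
$$
C_1:=1/\inf_{B(0,R_0)}f_0,\qquad y_0:=\lambda(\mathcal L)/(4R_0),\qquad w:=32C_1\epsilon_n/y_0 .
$$

*Step 1: a nonrandom substitute for the boundary.* For each $G\in\mathcal N_n$, fix a unit eigenvector $\xi$ with eigenvalue $h_G^2$. Let
$$\varphi(x):=\int_0^w\mathbb 1_{\mathcal L}(x+u\xi)\,du.$$
By continuity of translation in $L_1$,
$$
\int_{\mathcal L}(w-\varphi)=\int_0^w\lambda\{\mathcal L\setminus(\mathcal L-u\xi)\}\,du=o(w)
$$
uniformly in $\xi$. So for large $n$, $\varphi\ge w/2$ on at least half of $\mathcal L$.

Let $Y$ be the set of $y\in\xi^\perp$ with $\max_a\varphi(y+a\xi)\ge w/2$. Each line meets $\mathcal L$ in length at most $2R_0$, so $\mathcal H(Y)\ge y_0$. The function $a\mapsto\varphi(y+a\xi)$ is continuous with compact support. For $y\in Y$, let $a(y)$ be the smallest point at which it equals $w/2$, and put $\Gamma(y):=y+a(y)\xi$. This is a Borel map, and exactly half of the segment
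$$I_y:=[\Gamma(y),\Gamma(y)+w\xi]$$
lies in $\mathcal L$.

*Step 2: the good event.* We have
$$
h_G^2\,\partial_\xi^2K_G(z)=\{(\xi'z/h_G)^2-1\}K_G(z). \tag{7}
$$
This function has $L_1$ norm at most 2, and its absolute value is at most $CK_{2G}(z)$. By Hoeffding's inequality and a union bound, w.h.p.
$$
\Big|\int_{\mathcal L}(\hat f_{n,G}-f_G)\Big|+h_G^2\Big|\int_{\mathcal L}\partial_\xi^2(\hat f_{n,G}-f_G)\Big|\le\frac{\log n}{\sqrt n}\le\epsilon_n \tag{8}
$$
for all $G\in\mathcal N_n$.

Let $\mathcal N_n^*$ consist of those $G\in\mathcal N_n$ with $N_G\ge\delta\log n$ and $\ell(G)\le n^{-1/(3d)}$. Since $d\ge3$, Lemma A.1 gives $h_G^{1-d}/\log n\to\infty$ uniformly on $\mathcal N_n^*$. Hence w.h.p. (6) holds for every $G\in\mathcal N_n^*$, with the graph from Step 1, and for every $t\in[t_0,M]\cap(t_0+n^{-1}\mathbb Z)$.

We work on the intersection of these events with those of Lemmas A.2 and A.3, and take $n$ large. The rest of the proof is deterministic.

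*Step 3: the leak is small.* Suppose that $\mathrm{Err}_n(H)\le\epsilon_n$. Since $f_0\ge f_{\tau,0}>0$ on $\mathcal L$, Lemma A.3 gives $N_H>2\delta\log n$. This is the first claim of (5).

Let $G$ be a neighbor of $H$, so that $N_G\ge\delta\log n$. Write
$$h=h_G,\qquad F=\hat f_{n,H},\qquad t=\hat f_{\tau,n},\qquad A=\{F>t\}.$$
The function $F$ is real analytic and nonconstant, so its level sets are null. Therefore $A=\widehat{\mathcal L}_H$ up to a null set, and $\int_AF=1-\tau$. Lemma A.2 and (7) give $t\in[t_0,M]$, $A\subset B(0,R_0)$, and
$$
\lambda(A\Delta\mathcal L)\le C_1\epsilon_n,\qquad \|F\|_\infty+h^2\|\partial_\xi^2F\|_\infty\le C. \tag{9}
$$
By (8) and (9),
$$
\ell(G)=\int_AF-\int_{\mathcal L}F+\int_{\mathcal L}(F-f_G)\le C\epsilon_n .
$$
This proves the second claim of (5), and it shows that $G\in\mathcal N_n^*$.

*Step 4: the estimated boundary is not steep.* For $y\in\xi^\perp$ let $F_y(a):=F(y+a\xi)$. This function is analytic and vanishes at infinity. So $\{F_y>t\}$ is a finite union of disjoint bounded intervals $(a_i,b_i)$, with $F_y'(a_i)\ge0\ge F_y'(b_i)$. Hence
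$$
j(y):=-\int_{\{F_y>t\}}F_y''=\sum_i\{|F_y'(a_i)|+|F_y'(b_i)|\}.
$$
By Fubini's theorem, $J:=\int_{\xi^\perp}j\,d\mathcal H=-\int_A\partial_\xi^2F$. From (2) and (7),
$$
-h^2\int_{\mathcal L}\partial_\xi^2f_G=\mathbb E\big[\{(\xi'Z)^2-1\}\Lambda(G^{1/2}Z)\big]\le m(G).
$$
Together with (8) and (9), this yields
$$
h^2J\le m(G)+C\epsilon_n. \tag{10}
$$

*Step 5: the estimator is nearly constant on the graph.* Remove from $Y$ those $y$ whose line meets $A\Delta\mathcal L$ in length at least $w/2$, and those with $j(y)>16J/y_0$. By Markov's inequality, each of these two sets has measure at most $y_0/16$. So at least $7/8$ of $Y$ remains.

For a remaining $y$, the segment $I_y$ can be neither contained in $A$ nor disjoint from it, because exactly half of it lies in $\mathcal L$. It therefore contains a point $y+a\xi$ with $a$ equal to one of the $a_i$ or $b_i$. There $F_y(a)=t$ and $|F_y'(a)|\le16J/y_0$. Taylor's theorem, (9) and (10) give
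$$
|F(\Gamma(y))-t|\le\frac{16Jw}{y_0}+\frac{Cw^2}{h^2}\le\frac{C\epsilon_n\{\epsilon_n+m(G)\}}{h^2}.
$$

Now apply (6) to $G$ and a grid point within $1/n$ of $t$. It shows that the left side exceeds $\theta\sigma_G-2/n$ on at least $1/4$ of $Y$. Since $7/8+1/4>1$, both bounds hold at some $y$. Finally, $\sigma_G\ge(nR^d)^{-1/2}$, so the term $2/n$ is negligible. This gives the third claim of (5) for $G$, and hence for $H$. ∎

### A.2 Proof of Theorems 2.1(a) and 2.2(a)

Suppose that $\mathrm{Err}_n(H)\le\epsilon_n$ and that (5) holds. By (3),
$$
h^2\sigma\le C\epsilon_n^2\log n. \tag{11}
$$
Also $N\le nh^d$.

If $d=3$, then
$$h^2\sigma\ge n^{-2/3}N^{1/6}\ge n^{-2/3}(\delta\log n)^{1/6}.$$
This contradicts (11) when $\epsilon_n=bn^{-1/3}(\log n)^{-5/12}$ and the constant $b$ is small.

If $d\ge4$, we use $\sigma\ge(nh^d)^{-1/2}$ in (11) to get
$$
n^{-1/2}\le C\epsilon_n^2h^{(d-4)/2}\log n. \tag{12}
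$$
With $\epsilon_n=b\rho_n$, this reads $1\le Cb^2(h^2\log n)^{(d-4)/4}$. For $d=4$ it fails when $b$ is small. For $d\ge5$ it eventually fails for each fixed $b$, because $h^2\log n\to0$ uniformly, by Lemma A.1 and (5). Letting $b$ run through the positive integers completes the proof of Theorem 2.1(a).

Under Assumption M, Lemma A.1 and (5) give $h\le C\epsilon_n^{\gamma/(1+\gamma)}$. Then (12) becomes
$$n^{-1/2}\le C\epsilon_n^{1/(2\kappa)}\log n,$$
which fails for $\epsilon_n=b(n\log^2n)^{-\kappa}$ with $b$ small. If (4) holds, then $m(H)\le Ch^{1+1/\gamma}\le C\ell(H)$. Using this in place of (3) removes the logarithm from (11) and (12), and we take $\epsilon_n=bn^{-\kappa}$. ∎

## Appendix B. Additional results and proofs

### B.1 A general upper bound

Suppose that $\mathcal L$ has a smooth boundary. Let $v(x)$ be the signed distance to that boundary, positive inside $\mathcal L$.

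**Lemma B.1.** *Let Assumption D hold, and let $H=h^2I$ with $h=h_n\to0$ and $\sigma\log n=O(1)$. Suppose there are positive numbers $t_n$, bounded away from zero, and $s_n$ such that $\sigma\log n=O(hs_n)$ and*
$$
\operatorname{sign}(v)\,(f_H-t_n)\ge cs_n\min(|v|,h)-C\sigma\quad\text{on }\mathbb R^d. \tag{13}
$$
*Then $\mathbb E\lambda(\mathcal L\Delta\widehat{\mathcal L}_H)$ and $\mathbb E\,\mathrm{Err}_n(H)$ are $O\{\ell(H)+\sigma/s_n+n^{-1/2}\}$.*

*Proof.* Since $f_0$ is bounded, it suffices to treat $\lambda$. Apply Lemma A.2 with $t_0\le\inf_nt_n$. The complement of its event contributes $O(1/n)$ to the expectation, because $\lambda(\mathcal L\Delta\widehat{\mathcal L}_H)\le Cn$.

On the event, the sets $A:=\{\hat f_{n,H}\ge t_n\}$ and $\widehat{\mathcal L}_H$ are nested and lie in $B(0,R_0)$, and $\hat f_{n,H}\ge t_0$ on both. Therefore
$$
t_0\lambda(A\Delta\widehat{\mathcal L}_H)\le\Big|\int_A\hat f_{n,H}-(1-\tau)\Big|\le\ell(H)+\Big|\int_{\mathcal L}(\hat f_{n,H}-f_H)\Big|+M\lambda(A\Delta\mathcal L).
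$$
The middle term on the right has mean at most $n^{-1/2}$.

Bernstein's inequality gives $P\{|\hat f_{n,H}(x)-f_H(x)|\ge u\sigma\}\le2e^{-cu^2}$ for $0\le u\le\log n$. So by (13),
$$
P(x\in A\Delta\mathcal L)\le C\exp\big[-c\min\{s_n|v(x)|/\sigma,\ \log n\}^2\big].
$$
The integral of this bound over $B(0,R_0)$ is $O(\sigma/s_n+1/n)$. The triangle inequality completes the proof. ∎

### B.2 Proof of Theorems 2.1(b) and 2.2(b)

Let $\nu_0$ be a finite symmetric measure with support $[-1/2,1/2]$. Translate it to $[1/2,3/2]$, and extend it to a finite measure $\nu$ with full support in $(0,\infty)$ such that
$$
\int\min(a,1)^d\,d\nu(a)=(1-\tau)\int a^d\,d\nu(a)<\infty .
$$
This is possible because adding mass below $1/2$ moves the ratio of the two integrals towards 1, while adding mass far out moves it towards 0. Put
$$f_0(x):=c_0\,\nu([\|x\|,\infty)),$$
where $c_0$ is the normalizing constant. This density is radial, satisfies Assumption D, and has $\mathcal L=B(0,1)$. Let $s(h):=\int\phi_h\,d\nu_0$.

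**Lemma B.2.** *If $h^2\log n\to0$ and $\sigma\log n=O\{hs(h)\}$, then*
$$
\mathbb E\,\mathrm{Err}_n(h^2I)=O\Big\{\int\min(h^2,h^4/u^2)\phi_h(u)\,d\nu_0(u)+\frac{\sigma}{s(h)}+n^{-1/2}\Big\}. \tag{14}
$$

*Proof.* Write $f_{h^2I}(x)=g_h(\|x\|)$. The density $f_0$ is a mixture of indicators of balls. So the divergence theorem gives $-g_h'(r)=c_0\int\chi_h(r,a)\,d\nu(a)$, where
$$
\chi_h(r,a):=\frac{a^{d-1}e^{-(r-a)^2/(2h^2)}}{(2\pi h^2)^{d/2}}\int_{\|z\|=1}z_1e^{-ra(1-z_1)/h^2}\,d\mathcal H(z). \tag{15}
$$
Pairing $z$ with $-z$ shows that $\chi_h>0$. By Laplace's method, $\chi_h(r,a)\asymp\phi_h(r-a)$ uniformly for $r,a\in[1/2,3/2]$ and small $h$.

For $|r-1|\le h$, the symmetry of $\nu_0$ gives
$$
\int\phi_h(r-1-u)\,d\nu_0(u)=e^{-(r-1)^2/(2h^2)}\int\cosh\Big\{\frac{(r-1)u}{h^2}\Big\}\phi_h(u)\,d\nu_0(u)\ge e^{-1/2}s(h).
$$
Since $g_h$ is decreasing, (13) holds with $t_n=g_h(1)$ and $s_n=s(h)$. Also $hs(h)$ is bounded, so Lemma B.1 applies.

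It remains to bound the leak. By the heat equation and the divergence theorem,
$$
\ell(h^2I)=\mathcal H(\partial\mathcal L)\int_0^hk\,|g_k'(1)|\,dk .
$$
By (15), the values of $a$ outside $[1/2,3/2]$ contribute $O(e^{-1/(16h^2)})=o(1/n)$. The other values contribute at most $C\iint_0^hk\phi_k(u)\,dk\,d\nu_0(u)$. On $(0,h]$ the function $k\mapsto k\phi_k(u)$ is nondecreasing, with logarithmic derivative at least $u^2/h^3$. So its integral is at most $\min(h^2,h^4/u^2)\phi_h(u)$. ∎

We now make three choices of $\nu_0$.

*A jump.* Let $\nu_0$ be Lebesgue measure plus a unit mass at zero. Then $s(h)\asymp1/h$. For $h=(n^{-1}\log^2n)^{1/d}$ we have $\sigma=1/\log n$, and (14) is $O(h)$. This proves Theorem 2.1(b) for $d=2,3$.

*A power.* Let $\alpha=1/\gamma$ and $d\nu_0=|u|^{\alpha-1}du$. Then $|f_0-f_{\tau,0}|\asymp|v|^\alpha$ near the boundary, which gives Assumption M and, by (2), condition (4). Here $s(h)\asymp h^{\alpha-1}$. For $h=n^{-1/(4\alpha+d)}$ we have $\sigma=h^{2\alpha}$, and (14) is $O(h^{\alpha+1})=O(n^{-\kappa})$. This proves Theorem 2.2(b).

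*A density flatter than every power.* Let $d\ge4$. Take $q(u)=Q(u)/u$, where $Q\ge1$ is continuous and nonincreasing on $(0,1/2]$, and let $d\nu_0=e^{-q(|u|)}du$. For large $n$, define $a_n$ by $q(a_n)=\log n$. Then $a_n\to0$ and $a_n\ge1/\log n$. The density of $\nu_0$ is at most 1 everywhere, at most $1/n$ for $|u|\le a_n$, and at least $n^{-1/8}$ for $8a_n\le|u|\le1/2$. Normal tail bounds therefore give
$$
s\big(a_n/\sqrt{2\log n}\big)\le2/n,\qquad s\big(32a_n/\sqrt{\log n}\big)\ge n^{-5/32+o(1)} .
$$
By continuity there is $h\asymp a_n/\sqrt{\log n}$ with
$$
s(h)=a_n^{-1-d/4}\,n^{-1/4}(\log n)^{1+d/8}=n^{-1/4+o(1)}.
$$
For this $h$ we have $\sigma\asymp n^{-1/2}a_n^{-d/2}(\log n)^{d/4}$, so Lemma B.2 applies. Splitting at $|u|=a_n$ bounds the integral in (14) by $1/n+h^4a_n^{-2}s(h)$. Moreover,
$$
h^4a_n^{-2}s(h)\asymp\sigma/s(h)\asymp a_n^{1-d/4}\rho_n .
$$
The risk is thus $O(a_n^{1-d/4}\rho_n)$, which settles $d=4$.

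For $d\ge5$, let $b_n:=\omega_n^{-4/(d-4)}$. Since $b_n\to0$, we can choose $Q$ with $Q(b_n)\ge\log n$ for all large $n$. Then $a_n\ge b_n$, so $a_n^{1-d/4}\le\omega_n$. This completes the proof of Theorem 2.1(b). ∎

### B.3 Proof of Theorem 2.2(c)

Let $\alpha=1/\gamma$, let $v$ be the signed distance for $L$, and let $D$ denote the Laplacian. In a thin tube around $\partial L$, put
$$
U:=v^\alpha+\sum_{\alpha/2<k<\alpha}w_kv^{2k},
$$
where the $w_k$ are smooth and constant along normals. On $\partial L$, $D^j(w_kv^{2k})$ is zero for $j<k$ and equals $(2k)!\,w_k$ for $j=k$. So we can choose the $w_k$ successively to make $D^kU=0$ on $\partial L$ for all $0\le k<\alpha$.

Fix $t>0$ with $t\lambda(L)<1-\tau$, and set $f_0=t+U$ in a sufficiently thin tube. Extend $f_0$ smoothly, with bounded derivatives, so that:

- it exceeds $t$ in the interior of $L$ and has mass $1-\tau$ there;
- it lies in $(0,t)$ outside $L$, vanishes at infinity, and has mass $\tau$ there.

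Then $\mathcal L=L$, and Assumptions D and M and (4) hold. In particular, $\ell(h^2I)=O(h^{\alpha+1})$.

Let $h=n^{-1/(4\alpha+d)}$ and $H=h^2I$, so that $\sigma=h^{2\alpha}$. The expansion
$$f_H=\sum_{k<\alpha}\frac{(h^2/2)^k}{k!}D^kf_0+O(h^{2\alpha})$$
shows that $f_H=t+O(\sigma)$ on $\partial L$. For $x$ in a fixed smaller tube and $\xi=\nabla v(x)$,
$$
\partial_\xi f_0(x+z)=\alpha\{v(x)+\xi'z\}^{\alpha-1}+O\{(|v(x)|+\|z\|)^\alpha\}
$$
uniformly in $z\in\mathbb R^d$. Take $z=hZ$ and average. Since $\alpha-1$ is even, we get
$$\partial_\xi f_H(x)\ge c(|v(x)|+h)^{\alpha-1}$$
when the tube is thin and $h$ is small. Integration along normals gives (13) in the tube, with $t_n=t$ and $s_n=h^{\alpha-1}$. Outside the tube, (13) holds because $|f_0-t|$ is bounded away from zero and $f_H\to f_0$ uniformly. Lemma B.1 now gives the risk bound $O(h^{\alpha+1})=O(n^{-\kappa})$. ∎

### B.4 Proof of Proposition 3.1

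For fixed $h$, Fourier inversion gives
$$\mathbb E\|\hat f_{n,H}-f_H\|_\infty\le n^{-1/2}\int e^{-h^2\|z\|^2/2}\,dz.$$
Write $\mathcal L=B(0,r)$. Formula (15) applies to every bounded radial density, so $g_h$ is strictly decreasing and $g_h'(r)<0$. Consequently, if $r_n\to_pr$ and $t_n=g_h(r_n)+O_p(n^{-1/2})$, then $\{\hat f_{n,H}\ge t_n\}$ lies between two centered balls with radii $r_n+O_p(n^{-1/2})$.

For (a), let $r_n$ be the $\lceil n\tau\rceil$-th largest of the $\|X_i\|$. Then $|\tilde f_{\tau,n}-g_h(r_n)|\le\|\hat f_{n,H}-f_H\|_\infty$. Also $\mu_{f_0}\{B(0,r_n)\}$ is a uniform order statistic, equal to $1-\tau+O_p(n^{-1/2})$. The claim follows.

For (b), note that $f_H$ is the $N(0,(1+h^2)I)$ density. The function $u\mapsto u^{-d/2}e^{-r^2/(2u)}$ increases on $[1,r^2/d]$ and then decreases to zero. So $g_h(r)=f_{\tau,0}$ for some $h>0$, and we take $r_n=r$. ∎

## Appendix C. Proof of intermediate results

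*Proof of Lemma A.1.* The function $\Lambda$ is continuous and tends to $1-\tau$ at infinity. For $z\ne0$, the set $(\mathcal L+z)\setminus\mathcal L$ has positive volume and $f_0<f_{\tau,0}$ on it, so $\Lambda(z)>0$. Hence for each $r>0$ there is $c_r>0$ such that
$$\ell(H)\ge c_rP(h|Z_1|\ge r).$$
If $h^2\log n\ge\eta>0$, the right side is at least $n^{-r^2/(2\eta)+o(1)}$. Taking $r$ small proves the first claim.

The function $V(z):=\lambda\{\mathcal L\Delta(\mathcal L+z)\}$ is subadditive, and it equals $2\lambda(\mathcal L)$ for large $\|z\|$. So $V(z)\ge c\min(\|z\|,1)$. By (2) and Assumption M, $\Lambda(z)\ge u\{V(z)-Cu^\gamma\}$ for small $u$. Taking $u$ to be a small multiple of $\min(\|z\|,1)^{1/\gamma}$ gives
$$\Lambda(z)\ge c\min(\|z\|,1)^{1+1/\gamma}.$$
The second claim follows because $h\le R$. ∎

*Proof of Lemma A.2.* Choose $r$ with $P(\|Z\|\le r)=1-\tau$. The union of the ellipsoids $X_i+H^{1/2}B(0,r)$ has $\hat f_{n,H}$-mass at least $1-\tau$ and volume at most $CN$. An HDR has minimum volume among such sets, so $\lambda(\widehat{\mathcal L}_H)\le CN$.

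W.h.p., some fixed ball contains a fraction at least $1-\tau/4$ of the sample. Then a larger fixed ball $B$ has $\hat f_{n,H}$-mass at least $1-\tau/2$ for all $H\in\mathcal S_R$. Since $\{\hat f_{n,H}<\hat f_{\tau,n}\}$ has mass $\tau$, we get $\tau\le\hat f_{\tau,n}\lambda(B)+\tau/2$. This bounds the level from below.

For the last assertion, consider $G\in\mathcal N_n$ with $N_G\ge(\delta/2)\log n$, and let $G'$ be $G$ or $2G$. The variable $N_G\hat f_{n,G'}(x)$ is a sum of independent variables in $[0,1]$. If $f_{G'}\le te^{-k-1}$ on a set $U$, Chernoff's bound gives, for large $n$,
$$
\mathbb E\lambda\{x\in U:\hat f_{n,G'}(x)\ge t\}\le\int_U(ef_{G'}/t)^{N_Gt}\le t^{-1}e^{k+1}n^{-kt\delta/2}.
$$
The Lipschitz constant of $\hat f_{n,G'}$ is at most a fixed power of $n$. So if $\hat f_{n,G'}(x)\ge2t$ at a point with $B(x,1)\subset U$, the volume on the left is at least a fixed negative power of $n$. For $k$ large, Markov's inequality and a union bound exclude this w.h.p. for all such $G$.

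Apply this first with $U=\mathbb R^d$ and $t=\max(1,e^{k+1}\|f_0\|_\infty)$. Then apply it with $t=t_0/4$ and $U$ the complement of a large ball. The second choice is allowed because $f_{G'}$ vanishes at infinity uniformly in $G$. Passing from $H$ to its neighbor changes the estimators by at most $1/n$, which completes the proof. ∎

*Proof of Lemma A.3.* If $N_H$ is below a small constant, then $\lambda(\widehat{\mathcal L}_H)\le\lambda(\mathcal L)/2$ by Lemma A.2. Otherwise $H$ has a neighbor $G$, with $N_G\le4\delta\log n$.

Choose $r$ with $\|f_0\|_\infty P(\|Z\|>r)\le t_0/16$. The ellipsoid $x+G^{1/2}B(0,r)$ has probability at most $C_rN_G/n\le1/2$. So it contains no observation with probability at least $e^{-2C_rN_G}$, which is at least $n^{-1/(4d)}$ if $\delta=1/(32dC_r)$. Conditionally on this event, $\hat f_{n,G}(x)$ has mean at most $t_0/8$. Hence
$$
P\{\hat f_{n,G}(x)\le t_0/4\}\ge n^{-1/(4d)}/2 .
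$$

Let $\psi$ equal 1 on $[0,t_0/4]$, equal 0 on $[t_0/2,\infty)$, and be linear in between. Put $T:=\int_{\mathcal L}\psi(\hat f_{n,G})$. Then $\mathbb ET\ge\lambda(\mathcal L)n^{-1/(4d)}/2$, and changing one observation changes $T$ by at most $8/(t_0n)$. By the bounded differences inequality, w.h.p. $T\ge\mathbb ET/2$ for all such $G$.

Wherever $\psi(\hat f_{n,G})>0$, we have $\hat f_{n,H}<t_0\le\hat f_{\tau,n}$ on the event of Lemma A.2. So $\lambda(\mathcal L\setminus\widehat{\mathcal L}_H)\ge T$. ∎

*Proof of Lemma A.4.* We first show that, for small $\theta$ and every $x$,
$$
P\{|\hat f_{n,H}(x)-t|\ge2\theta\sigma\}\ge1/2. \tag{16}
$$
If $f_H(x)\le t_0/4$, this follows from Markov's inequality.

Otherwise, choose $r$ with $\|f_0\|_\infty P(\|Z\|>r)\le t_0/8$. Then
$$
\int K(z)^2f_0(x-H^{1/2}z)\,dz\ge\frac{t_0}8\inf_{\|z\|\le r}K(z).
$$
So the variables $W_i:=|H|^{1/2}K_H(x-X_i)\in[0,1]$ satisfy $\mathbb EW_i^2\ge c|H|^{1/2}$ and $(\mathbb EW_i)^2\le C|H|$. For small $h$, their sum $N\hat f_{n,H}(x)$ has variance at least $cN$. By the Berry–Esseen theorem, it falls in any given interval of length $4\theta N^{1/2}$ with probability at most $C\theta+CN^{-1/2}$. This proves (16).

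Now let $\psi(u):=\min\{1,(|u|-1)_+\}$ and
$$
T:=\int_Y\psi\Big(\frac{\hat f_{n,H}(\Gamma(y))-t}{\theta\sigma}\Big)\,d\mathcal H(y).
$$
Then $T$ is at most the left side of (6), and $\mathbb ET\ge\mathcal H(Y)/2$ by (16). Moving one observation from $x$ to $x'$ changes $T$ by at most $\zeta(x)+\zeta(x')$, where
$$
\zeta(x):=\frac1{n\theta\sigma}\int_YK_H(\Gamma(y)-x)\,d\mathcal H(y).
$$
The kernel $K_H$ is the product of $\phi_h$ along $\xi$ and a probability density on $\xi^\perp$. Hence $\|\zeta\|_\infty\le(n\theta\sigma h)^{-1}$. Also $\mathbb E\zeta(X_1)\le\|f_0\|_\infty\mathcal H(Y)/(n\theta\sigma)$. Since $(n\sigma^2)^{-1}\le h^d$ and $\sigma\le1$,
$$
\|\zeta\|_\infty\le Ch^{d-1},\qquad n\,\mathbb E\zeta(X_1)^2\le C\mathcal H(Y)h^{d-1}.
$$

The Doob martingale differences of $T$ are bounded in absolute value by $\zeta(X_i)+\mathbb E\zeta(X_1)$. They are thus bounded by $b=Ch^{d-1}$, and their conditional variances sum to at most $V=C\mathcal H(Y)h^{d-1}$. Under these conditions, the inequality of Freedman (1975) states that
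$$P(T\le\mathbb ET-u)\le\exp\{-u^2/(2V+2bu)\}.$$
Taking $u=\mathcal H(Y)/4$ proves the lemma. ∎
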